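# A Two-Trajectory Convex Method and the Exact Limits of Approximation for Multi-zone HVAC Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-zone heating, ventilation and air-conditioning (HVAC) control, with bilinear dynamics and a cubic fan cost, is a standard application of nonconvex optimization. Yang, Hu and Spanos observed that their decentralized method comes within 10% of a centralized solver on this problem. This paper determines what can be guaranteed. Let $r$ be the ratio of the upper to the lower comfort limit, both measured from the supply-air temperature.

*(i)* Every critical point costs at most $r^6$ times the optimum, and this factor is sharp for local minimizers. *(ii)* A convex program attains the factor $r^3$. Any smaller factor is NP-hard to attain, even for planar buildings and arbitrarily fine sampling. *(iii)* This hardness disappears if slight overcooling is tolerated. We give a convex method that lowers the comfort limit by at most Specht's ratio $S(r)$. Its cost is optimal up to a factor that tends to one under fine sampling, plus a second-order recirculation term. Under the Unique Games Conjecture, no smaller tolerance suffices.

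For a comfort range of 24–26 °C and supply air at 15 °C, the three thresholds are 3.33, 1.83 and 0.045 K.

**Index Terms:** multi-zone HVAC control, bilinear constraints, local optima, hardness of approximation, convex relaxation.

## I. Introduction

Predictive control of large buildings requires the repeated solution of nonconvex problems. The heat removed from a zone is the product of an air flow and a temperature difference. The zones are coupled through their walls and through a shared fan.

Yang, Hu and Spanos [1] use this problem as the main application of their proximal linearization-based decentralized method (PLDM). They report a cost gap below 10% against Ipopt, and suggest multiple starts to approach the global optimum. However, both solvers are local. This raises two questions. *How far from optimal can a critical point be? How close can any efficient method get?*

### A. Related Works

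The available results fall into three groups: *(i)* local methods, *(ii)* convex approximations, and *(iii)* convexity of positive systems.

Local methods include sequential quadratic programming [2], PLDM [1], and general augmented Lagrangian schemes [3], [4]. Their guarantees concern stationarity and do not compare the cost with the global optimum. Multiple local optima of HVAC models were studied in [5].

Among the convex approximations, taking the removed heat as a decision variable makes the dynamics linear [6]. Relaxations of the bilinear terms are used in [7], [8], and convexity of a steady-state problem is studied in [9]. To our knowledge, these works give neither a worst-case approximation factor for the dynamic problem nor a limit on such factors.

For positive systems with diagonal control, the logarithm of the state is convex in the input [10], [11]. This handles upper limits on the state. A lower comfort limit, however, becomes a reverse-convex constraint, and the recirculation cost is not convex in these variables.

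Our lower bounds use the hardness of Label Cover [12] and a theorem of Bansal and Khot [13]. Reductions from two-prover games to nonlinear programs appear in [14]. Our removal of crossings follows the pattern of [15].

### B. Our Contributions

The main idea is to describe the building by two trajectories. A logarithmic one carries the air flows, and a linear one carries the lower comfort limit and the recirculation cost. They need differ only by the gap between a geometric and an arithmetic mean. The contributions are as follows.

- The worst-case ratio of a critical point is exactly $r^6$. The threshold for polynomial-time approximation is exactly $r^3$, unless P = NP (Theorems 1 and 2). The upper bounds are elementary, and the work lies in the lower bounds.
- We propose a *Two-Trajectory Convex Method* (TTCM). Under fine sampling it is nearly optimal, with overcooling of second order in the comfort range. Under a natural cooling-load condition it does not overcool at all (Theorem 3).
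- The overcooling tolerance of TTCM is the smallest possible under the Unique Games Conjecture (Theorem 4).

Section II presents the problem and Section III the method. Section IV gives the analysis, Section V illustrates the bounds, and Section VI concludes.

## II. The Problem and Main Notations

### A. Notations

Superscripts index zones and subscripts index time. Vector inequalities, maxima, exponentials and logarithms are taken entrywise. We write $[x]_+=\max\{x,0\}$. In complexity statements all data are rational.

### B. The Problem

We study the HVAC problem (40) of [1]. Zone $i$ has temperature $T^i_t$ and air flow $m^i_t$, and the supply air has temperature $T^c_t$. With $\theta^i_t=T^i_t-T^c_t$ and $s_t=\sum_i m^i_t$, the problem reads

$$
\begin{aligned}
\min\quad &J=\sum_{t=0}^{H-1}\Big\{\varphi_t(s_t)+\beta_t\sum_i m^i_t\theta^i_t\Big\},\qquad \varphi_t(s)=\alpha_ts+\kappa_ts^3,\\
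\text{s.t.}\quad &\theta^i_{t+1}=F^i_t(\theta_t,m_t):=(A\theta_t)^i-b_im^i_t\theta^i_t+g^i_t,\\
&l_t\le\theta_t\le u_t,\qquad \underline m\le m_t\le\overline m,
\end{aligned}\tag{1}
$$

with $\theta_0$ given. In the notation of [1], $b_i=-C^{ii}$ and

$$(\alpha_t,\beta_t,\kappa_t)=c_t\Delta_t\big(c_p(1-d_r)(T^o_t-T^c_t),\ c_pd_r,\ \kappa_f\big).$$

Here $c_t$ is the electricity price, $T^o_t$ the outdoor temperature and $d_r$ the recirculated fraction of air. The gain $g_t$ collects the constant terms. We denote the optimal value by $J^*$ and assume:

- *(A1)* Problem (1) is feasible, $l_t>0$, $b_i>0$, $\underline m\ge0$, and $\alpha_t,\beta_t,\kappa_t\ge0$.
- *(A2)* The entries of $A$ and $g_t$ are nonnegative.
- *(A3)* $b_i\overline m^i<A^{ii}$ for all $i$.

For the usual resistance–capacitance model with constant $T^c$, we have $g_t\ge0$ when $T^o_t\ge T^c$ and the internal gains are nonnegative. By (A2) and (A3), $F_t$ is nondecreasing in $\theta$ and nonincreasing in $m$, for positive $\theta$ and admissible flows.

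The bounds depend on

$$
r=\max_{i,t}\frac{u^i_t}{l^i_t},\quad 
S=\frac{(r-1)\,r^{1/(r-1)}}{e\log r},\quad
\tau=\max_i\frac{b_i\overline m^i}{A^{ii}},\quad
\chi=\frac{-\log(1-\tau)}{\tau},\tag{2}
$$

with $S=1$ if $r=1$ and $\chi=1$ if $\tau=0$. The number $S$ is Specht's ratio [16], and $\log S\sim(\log r)^2/8$ as $r\to1$. The number $\tau$ tends to zero with the sampling period, and $\chi=1+\tau/2+O(\tau^2)$.

### C. Problem Reformulation

As in [6], put $q^i_t=m^i_t\theta^i_t$. In the variables $z=(\theta,q)$ the feasible set is the polytope $\mathcal P$ given by

$$
\theta^i_{t+1}=(A\theta_t)^i-b_iq^i_t+g^i_t,\qquad l_t\le\theta_t\le u_t,\qquad \underline m^i\theta^i_t\le q^i_t\le\overline m^i\theta^i_t .
$$

This change of variables is a diffeomorphism, and it only rescales the flow constraints by positive factors. Hence the critical (KKT) points of (1) are the points $z\in\mathcal P$ with

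$$\nabla J(z)^T(z'-z)\ge0\qquad\text{for all }z'\in\mathcal P.\tag{3}$$

Every local minimizer is critical. We write $J_u$ for the convex function obtained from $J$ by replacing $s_t=\sum_iq^i_t/\theta^i_t$ with $\sum_iq^i_t/u^i_t$.

Along any solution of the dynamics, the recirculation cost $\sum_{i,t}\beta_tq^i_t$ equals the affine function

$$
Q(\theta)=\sum_{t=0}^{H-1}\beta_t\sum_i\frac{(A\theta_t+g_t-\theta_{t+1})^i}{b_i}
=\text{const}-\sum_{t=1}^H\sum_i\omega^i_t\theta^i_t,\tag{4}
$$

where $\omega^i_t=\beta_{t-1}/b_i-\beta_t\sum_jA^{ji}/b_j$ and $\beta_H=0$.

## III. Two-Trajectory Convex Method

The method has two steps: *(i)* a convex program and *(ii)* a local cut-off.

*Convex program:* we parametrize the flow of zone $i$ by $m_i(v)=A^{ii}(1-e^{-v})/b_i$. The flow limits become an interval $[\underline v^i,\overline v^i]\subseteq[0,-\log(1-\tau)]$. The function $v/(1-e^{-v})$ increases from $1$ to $\chi$ on the larger interval. Therefore the linear function $\check m_i(v)=A^{ii}v/(b_i\chi)$ satisfies

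$$\check m_i(v)\le m_i(v)\le\chi\,\check m_i(v).\tag{5}$$

Let $\sigma^i_t$ be the chord of the logarithm over $[l^i_t,u^i_t]$. With $y_0=\log\theta_0$ and $\xi_0=\theta_0$, we solve

$$
\begin{aligned}
\check J=\min_{y,\xi,v}\quad&\sum_t\varphi_t\Big(\sum_i\check m_i(v^i_t)\Big)+Q(\xi)\\
\text{s.t.}\quad&y^i_{t+1}\ge\log\Big(A^{ii}e^{y^i_t-v^i_t}+\sum_{j\ne i}A^{ij}e^{y^j_t}+g^i_t\Big),&&\text{(6a)}\\
&\xi_{t+1}\le F_t(\xi_t,\underline m),&&\text{(6b)}\\
&\sigma^i_t(\xi^i_t)\le y^i_t\le\log\xi^i_t,&&\text{(6c)}\\
&l_t\le\xi_t\le u_t,\qquad\underline v\le v_t\le\overline v.&&\text{(6d)}
\end{aligned}
$$

Program (6) is convex, because the right side of (6a) is a log-sum-exp function and (6b) is linear. Its constraints couple only neighboring zones.

*Cut-off:* given planned flows $m$ and a floor trajectory $\underline\theta$, each zone reduces its flow just enough to stay above the floor. Starting from $\hat\theta_0=\theta_0$, we set

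$$
\hat m^i_t=P_{[\underline m^i,\,m^i_t]}\left[\frac{(A\hat\theta_t+g_t)^i-\underline\theta^i_{t+1}}{b_i\hat\theta^i_t}\right],\qquad\hat\theta_{t+1}=F_t(\hat\theta_t,\hat m_t),\tag{7}
$$

where $P$ is the projection onto an interval. The floor can be raised under the following optional condition.

- *(C)* $F_t(l_t,\underline m)\ge l_{t+1}$ for all $t$.

It says that minimum ventilation alone does not overcool a building that is at its lower comfort limit.

**Algorithm 1** (TTCM)

1. Compute a minimizer $(y,\xi,v)$ of (6).
2. Set $m^i_t=m_i(v^i_t)$ and $\underline\theta=\xi/S$. If (C) holds, set $\underline\theta=\max\{\xi/S,l\}$ instead.
3. Return the schedule $(\hat\theta,\hat m)$ generated by (7).

## IV. Performance and Complexity Analysis

### A. Definitions and Lemmas

**Definition 1** (Standard building). An instance of (1) is *standard* if all zones have the same constant range $[l,u]$ with $l<u$, and there are capacities $C_i>0$ and conductances $G_{ij}=G_{ji}\ge0$ with

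$$b_i=1/C_i,\qquad A^{ij}=G_{ij}/C_i\ \ (j\ne i),\qquad A^{ii}=1-\sum_{j\ne i}A^{ij}.$$

It is *planar* if the graph of its nonzero conductances is planar.

In the lower bounds, $l$, $u$, $d_r$, $T^o\ge T^c$ and $\kappa_f>0$ are arbitrary fixed constants. The price takes two positive values.

**Lemma 1** (Specht [16]). *We have $\log S=\max_{0\le p\le1}\{\log(1+p(r-1))-p\log r\}$. Moreover, $0\le\log\xi-\sigma^i_t(\xi)\le\log S$ on $[l^i_t,u^i_t]$.*

*Proof.* The maximum is attained where $1+p(r-1)=(r-1)/\log r$, which gives (2). By concavity, $\sigma^i_t$ lies between the logarithm and its chord over $[l^i_t,rl^i_t]$. Now write $\xi=l^i_t(1+p(r-1))$. ∎

A *Label Cover* instance consists of a bipartite graph $(U,W,\mathcal E)$, alphabets $\Sigma_U,\Sigma_W$, and a map $\pi_{ij}:\Sigma_W\to\Sigma_U$ for each edge. A labeling satisfies the edge $(i,j)$ if $\pi_{ij}$ sends the label of $j$ to the label of $i$.

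**Lemma 2** (see [12]). *For every $\zeta>0$ there are finite alphabets for which it is NP-hard to distinguish two cases: (YES) some labeling satisfies all edges; (NO) no labeling satisfies more than a fraction $\zeta$ of them.*

**Lemma 3** (Bansal and Khot [13]). *Assume the Unique Games Conjecture [17]. For every $k\ge2$ and $\zeta>0$, it is NP-hard to distinguish two cases for a $k$-uniform hypergraph on $V$:*

- *(YES) There are disjoint sets $V_1,\dots,V_k$, each of size at least $(1-\zeta)|V|/k$, and every hyperedge has at most one vertex in each of them.*
- *(NO) Every vertex cover has size at least $(1-\zeta)|V|$.*

### B. Exact Comfort Limits

We first show that buildings can encode a concave minimization problem. Let $\Pi\subseteq[0,1]^V$ be a nonempty polytope given by constraints $\mathbf a^Tx\ge\varrho$ or $\mathbf a^Tx\le\varrho$, where each $\mathbf a$ is a probability vector and $\varrho\in[0,1]$. For weights $w_j\ge0$, put

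$$\Psi(x)=\sum_jw_j\psi(x_j),\qquad\psi(x)=\frac{rx}{1+(r-1)x}.$$

Note that $\psi(x)\ge x$ on $[0,1]$, with equality at both ends. Also, $\psi'(0)=r$ and $\psi'(1)=1/r$.

**Proposition 1.** *Fix $\tau_0>0$ and $\epsilon\in(0,1)$, and suppose that $\Psi\ge1$ on $\Pi$. One can construct in polynomial time a planar standard building with $\tau\le\tau_0$, and a continuous map $z\mapsto x(z)$ from its feasible set onto $\Pi$, such that*

$$(1-\epsilon)\Psi(x)^3\le\min\{J(z):x(z)=x\}\le(1+\epsilon)\Psi(x)^3\qquad(x\in\Pi).\tag{8}$$

*The horizon depends only on $r$ and $\tau_0$.*

*Proof:* See Appendix B.

**Remark 1.** Removing heat $q$ takes air $q/\theta$, so it is cheapest in a warm zone. The construction makes the heat to be removed proportional to $\theta-l$. The air used is then proportional to $\psi\big((\theta-l)/(u-l)\big)$.

**Theorem 1** (Upper bounds). *Every minimizer of $J_u$ over $\mathcal P$ is feasible for (1) and has $J\le r^3J^*$. Every critical point of (1) has $J\le r^6J^*$.*

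*Proof.* Since $q/u\le q/\theta\le rq/u$, we have $J_u\le J\le r^3J_u$ on $\mathcal P$. This gives the first claim.

Let $z$ be critical and $z^*$ optimal, with recirculation costs $Q$ and $Q^*$. The derivative of $m=q/\theta$ at $z$ in the direction $z^*-z$ is

$$\frac{q^*-q}{\theta}-\frac{q(\theta^*-\theta)}{\theta^2}=\frac{\theta^*}{\theta}(m^*-m)\le rm^*-\frac mr.$$

We insert this in (3), multiply by $r$, and use the convexity of $\varphi_t$:

$$0\le\sum_t\varphi_t'(s_t)(r^2s^*_t-s_t)+r(Q^*-Q)\le\sum_t\big[\varphi_t(r^2s^*_t)-\varphi_t(s_t)\big]+r(Q^*-Q).$$

Hence $J\le\sum_t\varphi_t(s_t)+rQ\le r^6\sum_t\varphi_t(s^*_t)+rQ^*\le r^6J^*$. ∎

The function $J_u$ can be minimized over $\mathcal P$ to any relative accuracy in polynomial time [18].

**Theorem 2** (Sharpness). *Fix $\tau_0>0$, and consider feasible planar standard buildings with $\tau\le\tau_0$.*

*(a) For every $1\le R<r^3$, it is NP-hard to compute a feasible schedule with $J\le RJ^*$.*

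*(b) For every $R<r^6$, some such building has a local minimizer with $J>RJ^*$.*

*Proof.* (a) Given a Label Cover instance, take a variable $x_{i,\lambda}\in[0,1]$ for each vertex $i\in U\cup W$ and each of its labels $\lambda$. Define $\Pi$ by $\sum_\lambda x_{i,\lambda}=1$ for every vertex, and by

$$x_{i,\lambda}+\sum_{\lambda':\,\pi_{ij}(\lambda')\ne\lambda}x_{j,\lambda'}=1\qquad\big((i,j)\in\mathcal E,\ \lambda\in\Sigma_U\big).\tag{9}$$

After scaling, each equation is a pair of constraints of the allowed form. Give $x_{i,\lambda}$ the weight $\deg(i)/|\mathcal E|$ if $i\in U$, and zero otherwise. Then $\Psi\ge\sum wx=1$ on $\Pi$.

In the YES case, a satisfying labeling gives a 0–1 point of $\Pi$ with $\Psi=1$. So if linear programming finds $\Pi$ empty, we answer NO.

In the NO case, take $x\in\Pi$ and draw the label of each vertex $i$ independently from the distribution $x_{i,\cdot}$. By (9), the edge $(i,j)$ is satisfied with probability $\sum_\lambda x_{i,\lambda}^2$. Therefore $\sum wx^2\le\zeta$. Since $\psi(x)\ge rx-r(r-1)x^2$, we obtain $\Psi\ge r-r(r-1)\zeta$ on $\Pi$.

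By Proposition 1, $J^*\le1+\epsilon$ in the YES case, and $J^*\ge(1-\epsilon)\big(r-r(r-1)\zeta\big)^3$ in the NO case. The ratio of these bounds exceeds $R$ for small $\epsilon$ and $\zeta$.

(b) Take $\Pi=\{x\in[0,1]^2:x_1+x_2\ge1\}$ and $\Psi=w\psi(x_1)+\psi(x_2)$, where $1<w<r^2$ and $w^3>R$. Near $x^0=(1,0)$, the inequality $1-x_1\le x_2$ gives

$$\Psi(x)\ge w+(r-w/r)x_2-O(x_2^2).$$

So $x^0$ is the unique minimizer of $\Psi$ on $\Pi\cap B$ for a small closed ball $B$ centered at $x^0$.

Apply Proposition 1, and minimize $J$ over the compact set of feasible $z$ with $x(z)\in B$. For small $\epsilon$, (8) shows that the minimizer has $x(z)\notin\partial B$. It is therefore a local minimizer of (1), with cost at least $(1-\epsilon)w^3$. On the other hand, $\Psi(0,1)=1$ gives $J^*\le1+\epsilon$. ∎

**Remark 2.** Part (a) also limits the multistart strategy. Polynomially many random starts of a polynomial-time local method cannot guarantee a factor below $r^3$, unless NP ⊆ BPP.

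### C. Slight Overcooling

We first state two propositions, and then give the main results on TTCM.

**Proposition 2.** *Let $m$ satisfy the flow limits. Let $0<\underline\theta\le\overline\theta$ be trajectories with $\underline\theta_0\le\theta_0\le\overline\theta_0$ and*

$$\underline\theta_{t+1}\le F_t(\underline\theta_t,\underline m),\qquad\overline\theta_{t+1}\ge F_t(\overline\theta_t,m_t).$$

*Then (7) generates a schedule with $\underline m\le\hat m\le m$ and $\underline\theta\le\hat\theta\le\overline\theta$.*

*Proof:* See Appendix C.

**Proposition 3.** *Fix $\tau_0,\epsilon>0$, $\zeta\in(0,1)$, $S'\ge1$ and integers $0<h<k$. Put $p=h/k$ and $\vartheta=l+p(u-l)$, and suppose that $\vartheta>lS'$. There are $\nu>0$ and a polynomial-time map from $k$-uniform hypergraphs to feasible standard buildings with $\tau\le\tau_0$ that has the following properties.*

- *In the YES case of Lemma 3, $J^*\le[(p+\zeta)\log r]^3+\epsilon$.*
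- *In the NO case, every schedule that obeys the dynamics, the flow limits and $l/S'\le\theta\le u+\nu$ has $J\ge\big[(1-\zeta)\log\frac{\vartheta}{lS'}\big]^3-\epsilon$.*

*Proof:* See Appendix D.

**Remark 3.** A wall responds to the arithmetic mean of the adjacent temperatures. The air needed to cool those zones depends on their geometric mean. Specht's ratio is the largest possible quotient of the two.

**Theorem 3** (Performance of TTCM). *The output of Algorithm 1 obeys the dynamics and the flow limits, and*

$$
\frac{l_t}{S}\le\hat\theta_t\le u_t,\qquad J(\hat\theta,\hat m)\le\chi^3J^*+E,\qquad E=\Big(1-\frac1S\Big)\sum_{t=1}^H\sum_iu^i_t[\omega^i_t]_+ .
$$

*If $d_r=0$, then $E=0$. If (C) holds, then $\hat\theta_t\ge l_t$, so the output is feasible for (1).*

*Proof.* A feasible schedule $(\theta,m)$ gives a feasible point of (6), with $y=\log\theta$, $\xi=\theta$ and $m_i(v^i_t)=m^i_t$. By (4) and (5), its objective is at most $J(\theta,m)$. Hence $\check J\le J^*$.

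Now let $(y,\xi,v)$ be the minimizer. We apply Proposition 2 with $\overline\theta=e^y$, for which the required inequality is (6a). By $g_t\ge0$ and (6b),

$$F_t(\xi_t/S,\underline m)\ge F_t(\xi_t,\underline m)/S\ge\xi_{t+1}/S .$$

Lemma 1 and (6c) give $\xi/S\le e^y\le\xi$. So $\xi/S$ is an admissible floor. Under (C), $l$ is also an admissible floor, since (6c) gives $e^y\ge l$. By monotonicity of $F_t$, so is $\max\{\xi/S,l\}$. In either case,

$$\xi/S\le\underline\theta\le\hat\theta\le\xi\le u,\qquad\hat m^i_t\le\chi\,\check m_i(v^i_t).$$

In particular, $0\le\xi-\hat\theta\le(1-1/S)u$, and (4) gives $Q(\hat\theta)\le Q(\xi)+E$. Finally, (6b) implies $Q(\xi)\ge0$. Therefore

$$J(\hat\theta,\hat m)\le\chi^3\sum_t\varphi_t\Big(\sum_i\check m_i(v^i_t)\Big)+Q(\xi)+E\le\chi^3\check J+E.\qquad∎$$

**Remark 4.** The ellipsoid method solves (6) to tolerance $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ [18]. The $H$ steps of (7) amplify errors by at most a factor of polynomial bit length. So the bounds of Theorem 3 are attained to any prescribed tolerance in polynomial time.

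**Remark 5.** The factor $\chi$ comes only from the explicit time discretization. Suppose that $m^i_t\theta^i_t$ is replaced by $m^i_t\theta^i_{t+1}$ throughout (1). Then $F^i_t=(A\theta_t+g_t)^i/(1+b_im^i_t)$, and $\log F^i_t$ is convex in $(\log\theta,m)$. The same proof, with $m$ itself as the variable, gives $J\le J^*+E$ for every sampling period.

**Theorem 4** (Optimality of the tolerance). *Assume the Unique Games Conjecture, and let $1\le S'<S$. There is $\Gamma>1$, depending only on $r$ and $S'$, such that the following task is NP-hard for every $\tau_0>0$: given a feasible standard building with $\tau\le\tau_0$ and $d_r=0$, compute a schedule that obeys the dynamics and the flow limits and has*

$$l/S'\le\theta_t\le u,\qquad J\le\Gamma J^*.$$

*This remains true if $u$ may be exceeded by a sufficiently small constant.*

*Proof.* By Lemma 1, there is a rational $p=h/k\in(0,1)$ such that

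$$\Gamma:=\frac{\log(1+p(r-1))-\log S'}{p\log r}>1.$$

Apply Proposition 3. As $\zeta,\epsilon\to0$, the ratio of its NO bound to its YES bound tends to $\Gamma^3>\Gamma$. For small fixed $\zeta$ and $\epsilon$, the cost of the computed schedule therefore separates the two cases of Lemma 3. ∎

At $S'=S$, Theorem 3 performs this task for any $\Gamma>1$ once $\tau_0$ is small. Thus $S$ is the exact threshold.

The cut-off also shows when local methods are reliable.

**Corollary 1.** *Under (C), every critical point satisfies*

$$J\le\frac{J^*}{(1-\tau)^3}+\frac{r-1}{1-\tau}(Q+Q^*),$$

*where $Q$ and $Q^*$ are the recirculation costs at that point and at an optimum. The last term vanishes if $d_r=0$.*

*Proof.* Join the critical point $z$ to the optimum by a segment $(y_\lambda,v_\lambda)$, $0\le\lambda\le1$, in the coordinates $(\log\theta,v)$. The segment satisfies (6a) and all limits. Proposition 2 with floor $l$ gives feasible points $z_\lambda$ with $J(z_\lambda)\le J(e^{y_\lambda},m(v_\lambda))$.

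Rule (7) is locally Lipschitz and $z_0=z$, so $\|z_\lambda-z\|=O(\lambda)$. By (3), $J(z_\lambda)\ge J(z)-O(\lambda^2)$. Differentiating at $\lambda=0$ gives

$$\sum_{i,t}\Big\{\big(\varphi_t'(s_t)+\beta_t\theta\big)m_i'(v)(v^*-v)+\beta_tm\theta\,(y^*-y)\Big\}\ge0.$$

By (5), $m_i'(v)v^*\le\chi m^*$. Since $v/(e^v-1)$ decreases, $m_i'(v)v\ge\chi(1-\tau)m$. Also, $\theta\le r\theta^*$ and $y^*-y\le r-1$. Dividing by $\chi(1-\tau)$, we get

$$\sum_t\varphi_t'(s_t)\Big(\frac{s^*_t}{1-\tau}-s_t\Big)-Q+\frac{rQ^*+(r-1)Q}{1-\tau}\ge0.$$

The claim follows from the convexity of $\varphi_t$, as in Theorem 1. ∎

## V. Numeric Illustrations

The values in this section are direct calculations. No simulations are reported.

### A. A Numerical Example

Take three zones with range $[9,11]$, horizon $H=2$ and cost $s_1^3$. Zones 1 and 2 start at 11 and have $A^{ii}=1$, no other couplings, and gains $(g_0,g_1)=(0,2)$. Let $b_1=1/1.4$, $b_2=1$ and $0\le b_im^i\le0.2$. Zone 3 starts at 9, has no air supply, and obeys

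$$\theta^3_{t+1}=\tfrac14(\theta^1_t+\theta^2_t)+\tfrac13\theta^3_t+g^3_t,\qquad(g^3_0,g^3_1)=(\tfrac12,1).$$

Its lower limit requires $\theta^1_1+\theta^2_1\ge20$. The least admissible total flow is

$$s_1=1.4\,(1-9/\theta^1_1)+(1-9/\theta^2_1).$$

Since $1.4\cdot9/121<1/9$, the choice $(\theta^1_1,\theta^2_1)=(11,9)$ is a local minimizer. It costs $1.4^3=2.744$ times as much as the optimum $(9,11)$.

### B. Application: The 24–26 °C Comfort Range

Take the comfort range of [1] and supply air at 15 °C. Then $r=11/9$ and $S\approx1.00504$. The last two rows below use $\tau=0.02$.

| Solution | Lowest temperature | Cost at most |
|---|---|---|
| Any critical point | 24 °C | $3.334\,J^*$ |
| Minimizer of $J_u$ | 24 °C | $1.826\,J^*$ |
| TTCM | 23.954 °C, or 24 °C under (C) | $1.031\,J^*+E$ |
| Any critical point, under (C) with $d_r=0$ | 24 °C | $1.063\,J^*$ |

For symmetric conductances, $\omega^i_t=(\beta_{t-1}-\beta_t\sum_jA^{ij})/b_i$, so interior walls do not contribute to $E$. With a flat price, $E$ is the recirculation cost of cooling the building by about 0.055 K once and holding it there.

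## VI. Conclusion

This paper determined three thresholds for multi-zone HVAC control. The worst ratio of a critical point is $r^6$, and the limit of efficient approximation is $r^3$. Under the Unique Games Conjecture, the overcooling needed to remove the approximation gap for fine sampling without recirculation is exactly Specht's ratio.

The hard instances use widely different zone capacities and prices, so they do not contradict the small gaps observed in [1]. The best factor under (C), and the best trade-off between cost and overcooling below Specht's ratio, remain open.

## Appendix: Proof of Propositions 1–3

### A. Building Blocks

Let $n$ be a large integer, let $\gamma>0$ be small, and let $0<\nu\le(u-l)/(2n)$. Write $\mu^i_t=m^i_t/C_i$. We use two kinds of zones.

- A *room* starts at $u$ and has flow limits $0\le\mu\le\bar\mu:=2(r-1)/n$. Its gain is $\nu$ unless stated otherwise. Rooms share no walls with each other.
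- A *probe* is specified by a probability vector $\mathbf a$ on the rooms. It has capacity $C_0$, starts at $l$, and has conductance $C_0\gamma a_j$ to room $j$. Its flow limits, given later, satisfy $\mu=O(\gamma)$.

Choose $C_0$ so small that the total flow of all probes is at most $\nu$, and that $1-A^{jj}\le\nu/(2u)$ for every room. While all temperatures lie in $[0,2u]$, the walls change a room's temperature by at most $\nu$ per step. A room with gain $\nu$ therefore obeys

$$0\le\theta_{t+1}-(1-\mu_t)\theta_t\le2\nu.\tag{10}$$

Temperature paths determine the flows. By (10), any nonincreasing room path in $[l,u]$ that falls by at most $(u-l)/n$ per step respects the flow limits. Moreover, $\tau=O(\gamma+1/n)$.

Call the steps $n\le t<2n$ the *peak*. Multiplying all capacities, conductances and flows by $K$ leaves the temperature dynamics unchanged. It multiplies the linear cost terms by $K$ and the cubic term by $K^3$.

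Given $\Lambda>0$, take the peak price $\Lambda n^2/(\kappa_f\Delta_tK^3)$, with $K$ large, and a sufficiently small positive price at all other steps. In terms of the unscaled flows, this gives

$$0\le J-\frac{\Lambda}{n}\sum_{\rm peak}(ns_t)^3\le\nu,\qquad\text{and hence}\qquad J\ge\Lambda\Big(\sum_{\rm peak}s_t\Big)^3\tag{11}$$

by Jensen's inequality. All these parameters have polynomial bit length.

### B. Proof of Proposition 1

*(i) Removing crossings.* Draw the variable–constraint incidence graph with straight edges, no three of which cross at one point. Follow each edge from its variable to its constraint.

Suppose that two edges carrying the variables $x$ and $x'$ cross. Put a new variable $\bar x$ at the crossing, and new variables $\tilde x,\tilde x'$ on the respective edges just beyond it. Add the constraints

$$x+x'+2\bar x\le2,\quad\tilde x+\tilde x'+2\bar x\le2,\quad\tilde x+x'+2\bar x\ge2,\quad x+\tilde x'+2\bar x\ge2.$$

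The first two left sides have the same sum as the last two, so all four are equalities. They are thus equivalent to $\tilde x=x$, $\tilde x'=x'$ and $\bar x=1-(x+x')/2\in[0,1]$.

Each new constraint involves $\bar x$ and two adjacent arms of the crossing, so it can be drawn in the quadrant between them. The last copy on each edge is used in the original constraint. We give the new variables weight zero. The resulting system is equivalent to the old one and has a planar incidence graph.

*(ii) Imposing a constraint at one time.* Take $\gamma=1/n$ and $H=2n+2$, with $n$ large enough that $\tau\le\tau_0$. For rooms, write $x_t=(\theta_t-l)/(u-l)$.

Attach to each probe an extra zone of capacity $C_0$, through a conductance $C_0\gamma$. This zone has no air supply, starts at $u$, and has gain $\gamma(u-l)$. When it is at $u$, its next temperature is $u+\gamma(\theta^{\rm probe}_t-l)$. By induction, feasibility keeps it at $u$ and keeps the probe at $l$ for $t\le H-1$.

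Give the probe the gain $\gamma(u-l)\delta_t$ and the flow limits $2\le\mu l/(\gamma(u-l))\le3$. For $t\le H-2$, its heat balance is

$$\mu_tl=\gamma(u-l)(\mathbf a^Tx_t+1+\delta_t).$$

So the flow limits are equivalent to $1\le\mathbf a^Tx_t+\delta_t\le2$. The default value $\delta_t=1$ imposes nothing. The value $\delta_t=1-\varrho$ imposes exactly $\mathbf a^Tx_t\ge\varrho$, and $\delta_t=2-\varrho$ imposes exactly $\mathbf a^Tx_t\le\varrho$.

*(iii) The building.* Let $\eta=\epsilon/10$. Create a room for each variable $j$, with capacity $w_j$ if $w_j>0$ and capacity 1 otherwise. Use probes to impose the planar system at time $n$. If $w_j>0$, add a twin room $j'$ of capacity $rw_j$, and two probes imposing

$$x^j_n+x^{j'}_n\ge1,\qquad x^j_{2n}+(1-\eta)x^{j'}_{2n}\le1-\eta.\tag{12}$$

We have added only leaves and 4-cycles attached at a single vertex, so the building is planar. Let $x(z)$ consist of the values $x^j_n$ of the original variables. Then $x(z)\in\Pi$ for every feasible $z$.

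*(iv) Lower bound.* Let $z$ be feasible and $x=x(z)$. For each room put $D_j=\sum_{\rm peak}\mu^j_t\theta^j_t/(u-l)$. By (10), $x^j_{2n}\ge x^j_n-D_j$. For $w_j>0$, (12) then gives

$$D_j+D_{j'}\ge D_j+(1-\eta)D_{j'}\ge x_j+(1-\eta)(1-x_j)-(1-\eta)=\eta x_j.$$

Again by (10), $\theta^j_t\le\theta^j_n+2n\nu$ during the peak. Since $r/u=1/l$, the two rooms together use peak air at least

$$(u-l)w_j\Big(\frac{D_j}{\theta^j_n+2n\nu}+\frac{rD_{j'}}{u}\Big)\ge\frac{\eta(u-l)w_jx_j}{\theta^j_n+2n\nu}.$$

Note that $\psi(x_j)=ux_j/\theta^j_n$. With $\Lambda=\big(u/(\eta(u-l))\big)^3$, (11) yields

$$J\ge\frac{\Psi(x)^3}{(1+2n\nu/l)^3}.$$

*(v) Upper bound.* Let $x\in\Pi$, extended to the variables of step (i). In the first $n$ steps, move each room linearly to $x_j$ and each twin to $1-x_j$. During the peak, move each room with $w_j>0$ linearly to $(1-\eta)x_j$, and hold the other rooms. Afterwards hold all rooms.

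This schedule is feasible, by (10) and step (ii). During the peak, $\theta^j_t\ge(1-\eta)\theta^j_n$. Hence

$$ns_t\le\frac{\eta(u-l)}{(1-\eta)u}\Psi(x)+n\nu\Big(1+\frac{2C_{\rm tot}}{l}\Big),$$

where $C_{\rm tot}$ is the total capacity of the rooms. We have $(1-\eta)^{-3}\le1+\epsilon/2$ and $\Psi\ge1$. So both bounds in (8) hold for a sufficiently small $\nu$ of polynomial bit length. ∎

### C. Proof of Proposition 2

The flow bounds follow from the projection in (7). Suppose that $\underline\theta_t\le\hat\theta_t\le\overline\theta_t$. By monotonicity,

$$F_t(\hat\theta_t,\underline m)\ge F_t(\underline\theta_t,\underline m)\ge\underline\theta_{t+1}.$$

So the number projected in (7) is at least $\underline m^i$, and

$$\hat\theta_{t+1}=\max\{F_t(\hat\theta_t,m_t),\ \underline\theta_{t+1}\}.$$

The first entry is at most $F_t(\overline\theta_t,m_t)\le\overline\theta_{t+1}$. The second is at most $\overline\theta_{t+1}$ by hypothesis. The claim follows by induction. ∎

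### D. Proof of Proposition 3

Fix $\gamma$ small in terms of $r$ and $\tau_0$. Let $n$ be large, and set $\nu=n^{-2}$, $\Lambda=1$ and $H=3n$. The constants in $O(\cdot)$ below depend neither on $n$ nor on the hypergraph.

*(i) The building.* Each vertex is a room of capacity $1/|V|$. For $2n\le t\le3n$, put $\theta^{\rm ref}_t=l+(u-l)(t-2n)/n$. In the last $n$ steps, each room has the gain

$$(u-l)/n+\bar\mu\theta^{\rm ref}_t-\nu\ge0.$$

Each hyperedge is a probe, with $\mathbf a$ uniform on its vertices. Its flow limits are

$$\underline\mu:=\gamma(\vartheta-l)/l\le\mu\le2\gamma(r-1).$$

Its gain is $0$ for $t<n$ and $\underline\mu l$ afterwards. No extra zones are attached.

Holding a probe at $l$ requires $\mu_tl=\gamma(\mathbf a^T\theta_t-l)+g_t$. With the rooms in $[l,u]$, this flow is always admissible for $t\ge n$. For $t<n$, it is admissible if $\mathbf a^T\theta_t\ge\vartheta$.

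*(ii) YES case.* In the first $n$ steps, cool the rooms of $V_1\cup\dots\cup V_{k-h}$ linearly to $l$, and hold the others at $u$. Every hyperedge retains at least $h$ rooms at $u$, so all probes can be held at $l$. The rooms at $u$ have total capacity at most $p+\zeta$.

During the peak, cool these rooms geometrically to $l$ and hold the others. By (10), this takes $\mu\le(\log r)/n+2\nu/l\le\bar\mu$ in the former and $\mu\le2\nu/l$ in the latter.

Finally, let every room follow $\theta^{\rm ref}$. This takes flows with

$$0\le\bar\mu\theta^{\rm ref}_t-2\nu\le\mu_t\theta^{\rm ref}_t\le\bar\mu\theta^{\rm ref}_t,$$

which are admissible. During the peak, $ns_t\le(p+\zeta)\log r+O(1/n)$, and (11) gives the YES bound for large $n$.

The same schedule without precooling is feasible for every hypergraph.

*(iii) NO case.* Consider a schedule as in the statement. Put $\delta=\gamma\vartheta/l\in(0,1)$. For $t<n$, the minimum flow of a probe gives

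$$\theta^{\rm probe}_{t+1}\le(1-\delta)\theta^{\rm probe}_t+\gamma\,\mathbf a^T\theta_t.$$

By (10), $\mathbf a^T\theta_t\le\mathbf a^T\theta_n+2u\bar\mu(n-t)$. Summing the recursion, we obtain

$$\frac l{S'}\le\theta^{\rm probe}_n\le(1-\delta)^nl+\frac l\vartheta\,\mathbf a^T\theta_n+\frac{2u\bar\mu\gamma}{\delta^2}.$$

Thus every hyperedge contains a room with $\theta_n\ge\vartheta/S'-O(1/n)$. These rooms form a vertex cover, so their total capacity is at least $1-\zeta$.

In the last $n$ steps, the deviation $e_t=\theta_t-\theta^{\rm ref}_t$ of a room satisfies $e_{t+1}\ge(1-\bar\mu)e_t-2\nu$. Since $e_{3n}\le\nu$,

$$\theta_{2n}-l\le(2n+1)\nu(1-\bar\mu)^{-n}=O(1/n).$$

By (10) and $-\log(1-\mu)\le\mu/(1-\bar\mu)$, each room of the cover has

$$\sum_{\rm peak}\mu_t\ge(1-\bar\mu)\log\frac{\theta_n}{\theta_{2n}}\ge\log\frac{\vartheta}{lS'}-O(1/n).$$

Weighting by the capacities and applying (11) gives the NO bound for large $n$. ∎
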